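# Sharp Noise Amplification in Wasserstein-based Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-Play methods for inverse problems may use a learned operator in place of the projection onto the set of true signals. The Wasserstein-based projection (WP) of Heaton, Wu Fung, Lin, Osher and Yin is such an operator. It provably converges if the projection carries the distribution of *every iterate* to the true distribution. We study what remains when this condition is imposed on the input data alone and training is exact. For steps equal to $\mu_1$ times the estimated mean distance, we determine the worst-case ratio of the $k$-th error to the initial noise, up to a factor of 18. It is an explicit number $B_k=(1+\mu_1)^{k-o(k)}$, and the lower bound holds on convex polytopes in $\mathbb R^4$. Steps that also use the pointwise distance estimate can turn arbitrarily small noise into an error comparable to the diameter of the set in two updates. For the unpenalized loss, we show that convergence to the projection can fail outright.

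## 1. Introduction

In an inverse problem, one observes $b=A(u^\star)+\varepsilon$ and seeks the signal $u^\star$. When true signals lie in a set $\mathcal M$, a natural estimate solves
$$\min_{u\in\mathcal M}\ \ell(A(u),b)$$
for a fidelity term $\ell$. The usual algorithms for this problem call the projection $P_{\mathcal M}$, which is rarely known. Heaton et al. [4] learn it from unpaired samples of a noisy distribution $\mathbb P^1$ and a true distribution $\mathbb P_{\rm true}$. They train a 1-Lipschitz critic, move the noisy signals along its gradient, and repeat. This produces distributions $\mathbb P^2,\mathbb P^3,\dots$.

Their theorem states that the iterates converge in mean square to the projection of the input, provided
$$(P_{\mathcal M})_\#\mathbb P^k=\mathbb P_{\rm true}\qquad\text{for all }k.\tag{1.1}$$
For $k=1$, this is the condition on the data introduced in [6]. For $k\ge2$, it is a condition on what the algorithm does. It is suggested in [4, Section 3] that the first case carries over to the others when the method progresses suitably. This raises a question:

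*What does WP guarantee if (1.1) is known only for the data?*

**Contribution.** Our main result gives matching upper and lower bounds, at every iteration count, for the step rule used in the tomography experiments of [4]. In the worst case the error grows exponentially, and so does the distance to $\mathcal M$. The examples satisfy all other hypotheses of [4] and work for every choice of optimal critics. For superlinear penalties, we also identify exactly which step rules of [4] have bounded noise amplification. Finally, we give a counterexample to convergence when (1.1) is assumed only for $k=1$.

**Outline.** Section 2 recalls the algorithm and explains the mechanism. Section 3 states the results, Section 4 discusses related works, and Section 5 concludes. The proofs are in Appendix A.

## 2. Wasserstein-based Projections

### 2.1. Algorithm

Let $\Gamma$ be the set of nonnegative 1-Lipschitz functions on a Euclidean space. Fix $\tau\ge0$ and $p\ge1$, and draw $u^1\sim\mathbb P^1$. Given $u^k\sim\mathbb P^k$, WP computes
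$$J_k\in\operatorname*{argmin}_{f\in\Gamma}\ \mathbb E_{\mathbb P_{\rm true}}[f+\tau f^p]-\mathbb E_{\mathbb P^k}[f],\qquad \beta_k=\mathbb E_{\mathbb P^k}[J_k]-\mathbb E_{\mathbb P_{\rm true}}[J_k],$$
and performs the Halpern-type [2] update
$$g_k(u)=u-\big(\mu_1\beta_k+\mu_2J_k(u)\big)\nabla J_k(u),\qquad u^{k+1}=\gamma_ku^1+(1-\gamma_k)g_k(u^k).\tag{2.1}$$
As in [4], $g_k(u)=u$ wherever $J_k$ is not differentiable. The critic $J_k$ need not be unique. We call any sequence obtained in this way a *run*.

### 2.2. Overshooting

The following informal picture guides the construction. Place equal atoms of $\mathbb P_{\rm true}$ at a fine spacing along a long, nearly straight circular arc. Suppose every signal has been shifted along the arc by a distance $s$ and now sits just behind an atom.

The optimal transport does not undo this shift. It sends almost every signal to the atom just ahead. The few signals that ran off one end return to the other end along the chord, which is shorter than the arc. Thus almost all signals are directed *forward*, while the chord makes $\beta_k\approx s$. The next update multiplies the shift by about $1+\mu_1$.

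This repeats if the signals keep landing just behind atoms, which we arrange using Kronecker's theorem. Two further dimensions allow the motion to start from data that satisfy (1.1) exactly for $k=1$.

## 3. Stability Analysis

We keep the hypotheses of [4], except that (1.1) is required only initially.

**Assumption 3.1.** The support $\mathcal M$ of $\mathbb P_{\rm true}$ is convex and compact, $\mathbb P^1$ has bounded support, and $(P_{\mathcal M})_\#\mathbb P^1=\mathbb P_{\rm true}$. We call such data *admissible*.

**Assumption 3.2.** We have $\mu_1,\mu_2\ge0$ and $0<\mu_1+\mu_2<2$. The anchoring sequence satisfies $\gamma_k\in(0,1)$, $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$.

Both assumptions are in force throughout. A value $\gamma_k=1$ only restarts the iteration, so the choice $\gamma_k=1/k$ is covered by shifting the index.

Write $W_1$ for the Wasserstein-1 distance and $d_{\mathcal M}$ for the distance to $\mathcal M$. Set
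$$z=P_{\mathcal M}(u^1),\qquad \mathcal E_k=\mathbb E\|u^k-z\|,$$
so that $\mathcal E_1$ is the mean noise level. Define
$$B_1=1,\qquad B_{k+1}=\gamma_k+(1-\gamma_k)(1+\mu_1)B_k .$$
By induction,
$$(1+\mu_1)^{k-1}\prod_{j<k}(1-\gamma_j)\le B_k\le(1+\mu_1)^{k-1}.\tag{3.1}$$

**Theorem 3.3 (Sharp amplification).** *Let $\mu_2=0$, and suppose $\tau=0$ or $p>1$. Every run satisfies $\mathcal E_k\le B_k\mathcal E_1$. Conversely, for each $K\ge3$ there are admissible data in $\mathbb R^4$, with $\mathcal E_1>0$, on which every run satisfies*
$$\mathcal E_k\ge W_1(\mathbb P^k,\mathbb P_{\rm true})\ge\frac{B_k}{2(1+\mu_1)^2}\,\mathcal E_1\qquad(1\le k\le K),\tag{3.2}$$
$$\mathbb E\,d_{\mathcal M}(u^{K+1})\ge\frac{(1-\gamma_K)\mu_1B_K}{3(1+\mu_1)^2}\,\mathcal E_1.\tag{3.3}$$
*The noise in these data obeys $\|u^1-z\|\le\max\{20K,4/\gamma_1\}\,\mathcal E_1$ almost surely.*

Since $\mu_1<2$, the two bounds on $\mathcal E_k$ differ by a factor below 18. The almost sure bound on the noise shows that the root mean square error is amplified exponentially too. By contrast, the proof in [4] shows that under (1.1) it never exceeds its initial value.

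**Remark 3.4.** The tomography experiments of [4] use $\mu=(0.5,0)$, $\gamma_k=0.1/k$ and 20 iterations. Here (3.1) gives $B_{20}>1400$. On suitable admissible data, the mean error of $u^{20}$ therefore exceeds 300 times the mean noise. One update later, the signals are on average over 100 times farther from $\mathcal M$ than at the start. This is a worst-case statement and makes no claim about those datasets. ♦

The term $\mu_2J_k$ is included in [4, Section 5.2] to speed up stragglers, that is, signals far from $\mathcal M$. Combined with overshooting, it is much less stable.

**Theorem 3.5 (Failure in two updates).** *Let $\tau>0$, $p>1$, $\mu_2>0$ and $(1-\gamma_1)\mu_2\ne1$. Suppose $\mu_1>0$ or $(1-\gamma_1)\mu_2>1$. For each $\eta>0$ there are admissible data in $\mathbb R^4$ on which every run satisfies*
$$\|u^1-z\|\le\eta\operatorname{diam}\mathcal M\ \text{ a.s.},\qquad \mathcal E_3\ge\tfrac1{16}(1-\gamma_2)\mu_2\operatorname{diam}\mathcal M>0.\tag{3.4}$$

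**Corollary 3.6.** *Let $\tau>0$ and $p>1$. Call $\mu$ stable if, for each anchoring sequence, the ratio $\mathcal E_k/\mathcal E_1$ is bounded over all $k$, all admissible data with $\mathcal E_1>0$, and all runs. Then $\mu$ is stable if and only if $\mu_1=0$ and $\mu_2\le1$. In that case (1.1) holds automatically.*

These results concern finitely many iterations. Our last result shows that the anchor need not repair an error, even in the limit. On the line with $\tau=0$, the standard optimal critic has derivative $J_k'=\operatorname{sgn}(F_{\rm true}-F_k)$ almost everywhere. Here $F_{\rm true}$ and $F_k$ are the distribution functions of $\mathbb P_{\rm true}$ and $\mathbb P^k$, and $\operatorname{sgn}0=0$.

**Theorem 3.7 (Permanent failure).** *Let $\tau=0$, $\mu_2=0$ and $\mu_1\in(0,2)$. There are admissible data with $\mathcal M=[-1,1]$, and a number $c_0>0$, with the following property. For $\gamma_k=c/k$ with $0<c\le c_0$, the run with the standard critics satisfies*
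$$W_1(\mathbb P^k,\mathbb P_{\rm true})\to0,\qquad \Pr\big[z=1\text{ and }u^k<0\text{ for all }k\ge2\big]>0.\tag{3.5}$$

Thus the distributions converge while the signals do not converge to their projections.

## 4. Related Works

### 4.1. Adversarial Regularizers and Learned Projections

Lunz, Öktem and Schönlieb [6] showed that $d_{\mathcal M}$ is an optimal critic under the push-forward condition. Heaton et al. [4] added the penalty and the anchored iteration, and they use (1.1) to identify every critic with $d_{\mathcal M}$. Lemma A.1 below repeats their argument. We know of no earlier lower bound on noise amplification for WP.

### 4.2. Descent on Wasserstein Critics

For $\tau=\mu_2=0$ and no anchor, (2.1) is the Trust the Critics method of Milne, Bilocq and Nachman. They prove that $W_1$ decreases geometrically until the step exceeds the shortest transport distance [8]. They also prove that it decreases in any step where more than half of the mass does not overshoot [9]. Our examples lie in the opposite regime. Whether densities persist after overshooting is left open in [9]. Lemma A.3 shows that they do for purely atomic targets.

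Malik and Huang [7] obtain subsequential limits of the fixed-step scheme as the step tends to zero. Xu and Li [11] show that forward Euler for Wasserstein gradient flows can fail through loss of regularity. Our mechanism is different: the critics are differentiable at almost all of the signals that we follow.

### 4.3. Optimal Transport

Lemma A.2 is an instance of unbalanced transport duality [5], and we include a direct proof. That one long move can be cheaper than many short ones is familiar from transport with concave costs [1]. In our examples, the curvature of the arc has this effect.

## 5. Conclusion

The guarantee of [4] relies on (1.1) holding along the whole run. With the initial condition alone, the mean-distance step amplifies noise, up to a constant, as fast as the triangle inequality permits. For superlinear penalties, the stable rules are exactly the pointwise steps without over-relaxation.

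Three questions remain open. Theorem 3.7 treats only $\tau=0$ and the standard critics, and we do not know whether convergence can fail in the same way for $\tau>0$. For $p=1$, our proofs of Theorems 3.3 and 3.5 apply only when $\tau$ is sufficiently small. Finally, the data in Theorem 3.3 depend on $K$, and $\mathbb P_{\rm true}$ is purely atomic. Quantitative regularity of $\mathbb P_{\rm true}$ might restore stability.

## Appendix A. Proofs

Write $\nu=\mathbb P_{\rm true}$ and $D=\operatorname{diam}\mathcal M$. We use three standard results.

- **Duality** [10]. $W_1(\rho,\rho')$ is the supremum of $\int f\,d(\rho-\rho')$ over 1-Lipschitz $f$.
- **Monotone transport** [10]. On the line, the nondecreasing map from an atomless law to another law is optimal for both costs $|x-y|$ and $|x-y|^2$.
- **Kronecker's theorem** [3]. If the coordinates of $s\in\mathbb R^d$ are linearly independent over $\mathbb Q$, then $\{Ts:T\ge T_0\}$ is dense modulo $\mathbb Z^d$ for every $T_0$.

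We also use an elementary fact. If $J$ is 1-Lipschitz and differentiable at $u$, and $J(u)-J(y)=\|u-y\|>0$, then $J$ has unit slope on $[y,u]$. Hence
$$\nabla J(u)=\frac{u-y}{\|u-y\|}.\tag{A.1}$$

### A.1. Optimal Critics

**Lemma A.1.** *We have $0\le\beta_k\le W_1(\mathbb P^k,\nu)\le\mathcal E_k$. If $P_{\mathcal M}(u^k)=z$ a.s., as for $k=1$, then $J_k(u^k)-J_k(z)=\|u^k-z\|$ and $\tau J_k(z)=0$ a.s. In particular, $\beta_1=\mathcal E_1$.*

*Proof.* Since $z\sim\nu$, the loss of $f$ is $\mathbb E[\tau f(z)^p+f(z)-f(u^k)]$. Comparison with $f=0$ gives $\beta_k\ge0$, and duality gives the upper bounds. The integrand is at least $-\|u^k-z\|$. If $P_{\mathcal M}(u^k)=z$, then $f=d_{\mathcal M}$ attains this bound, so every minimizer attains it almost surely. ∎

**Lemma A.2.** *Let $\zeta=\tau pD^{p-1}$. On an enlarged probability space there is a random point $y^k$, called the partner of $u^k$, such that*
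$$\operatorname{law}(y^k)\le(1+\zeta)\nu,\qquad J_k(u^k)-J_k(y^k)=\|u^k-y^k\|\ \text{ a.s.},\qquad \mathbb E\|u^k-y^k\|\le\beta_k .$$

*Proof.* Put $\bar\nu=(1+\tau pJ_k^{p-1})\nu$. If $\tau>0$, then $\min_{\mathcal M}J_k=0$, since otherwise $(J_k-\min_{\mathcal M}J_k)_+$ would have smaller loss. Thus $\bar\nu\le(1+\zeta)\nu$. By first-order optimality on the convex set $\Gamma$, the critic $J_k$ maximizes
$$L(f)=\int f\,d\mathbb P^k-\int f\,d\bar\nu .$$

Let $\mathcal R$ be the convex, weakly compact set of probability measures $\rho\le\bar\nu$. Duality and the minimax theorem give
$$\min_{\rho\in\mathcal R}W_1(\mathbb P^k,\rho)=\sup_{f\ 1\text{-Lipschitz}}\ \min_{\rho\in\mathcal R}\int f\,d(\mathbb P^k-\rho).$$
Given $f$, choose $t$ with $\bar\nu(f>t)\le1\le\bar\nu(f\ge t)$. Choose $\rho\in\mathcal R$ equal to $\bar\nu$ on $\{f>t\}$ and zero on $\{f<t\}$. Then $\int f\,d(\mathbb P^k-\rho)\le L((f-t)_+)\le L(J_k)$.

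A minimizer $\rho$ of the left side therefore satisfies
$$W_1(\mathbb P^k,\rho)\le L(J_k)\le\int J_k\,d(\mathbb P^k-\rho)\le W_1(\mathbb P^k,\rho).$$
Equality holds throughout, and $L(J_k)\le\beta_k$. Take $(u^k,y^k)$ to be an optimal coupling of $\mathbb P^k$ and $\rho$. ∎

**Lemma A.3.** *Suppose $\mu_2=0$ and $\nu$ is purely atomic. If the law of $u^1$ restricted to an event is absolutely continuous, then so is the law of each $u^k$ restricted to that event. This remains true if the $\gamma_k$ vanish.*

*Proof.* Assume the claim up to time $k$. By Rademacher's theorem, (A.1) applies to $(u^j,y^j)$ almost surely on the event, for each $j\le k$. There are countably many possible partner sequences. For a fixed one, $u^{k+1}=F_{k+1}(u^1)$, where $F_1(x)=x$ and
$$F_{j+1}=\gamma_jx+(1-\gamma_j)\Big(F_j-\mu_1\beta_j\frac{F_j-y^j}{r_j}\Big),\qquad r_j=\|F_j-y^j\|.$$
It suffices to show that the Jacobian determinant of $F_{k+1}$ is nonzero almost everywhere.

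Allow both signs, $r_j=\pm\|F_j-y^j\|$, at each stage. The entries of $F_{j+1}$ and of its derivative are polynomials in $x,r_1^{\pm1},\dots,r_j^{\pm1}$, given by the same formulas for all signs. The product of any such expression over all sign choices is a rational function of $x$. Indeed, multiplying over the two signs of $r_j$ leaves only powers of $r_j^2$, which involves only $x,r_1,\dots,r_{j-1}$. One then repeats with $r_{j-1}$.

For every choice of signs, $F_j(x)=x+O(1)$ and its derivative tends to the identity as $\|x\|\to\infty$. So the product of $r_j^2$ over all signs is a nonzero rational function. Inductively, all branches are smooth on an open set of full measure. The product of all their Jacobian determinants is also rational, and it tends to 1 at infinity. Each factor is therefore nonzero almost everywhere. ∎

### A.2. The Data

**A straight model.** Fix $\epsilon\in(0,1)$, $\sigma\in[3/4,1)$, an odd integer $m\ge3$, and $r,\delta>0$. Let $\omega=-\exp(-i\pi/m)$, which is a primitive $m$-th root of unity. Let $Q\subset\mathbb C$ be the polygon with vertices $r\omega^j$, and put $v=(\omega-1)/|\omega-1|$. The segment $[r,r\omega]$ is a diameter of $Q$, so $-v$ lies in the normal cone of $Q$ at $r$.

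In $\mathbb C\times\mathbb R$, define the *sites* $\bar y_j=(r\omega^j,j\delta)$ for $j\in\mathbb Z$. We use planar coordinates $[t,s]=(r+tv,s)$. Then
$$\bar y_1=[\,r|\omega-1|,\ \delta\,],\qquad \bar y_j=[0,j\delta]\quad\text{when }m\mid j.$$
For $j\ne n$, distinguishing whether $m$ divides $j-n$ gives
$$\|\bar y_j-\bar y_n\|-\sigma|j-n|\delta\ \ge\ G:=\min\Big\{(1-\sigma)m\delta,\ 2r\sin(\pi/m)\sqrt{1-\sigma^2}\Big\}.$$
Say that $x$ is *captured by $n$* if $g:=G-2\|x-\bar y_n\|>0$. In that case the triangle inequality yields
$$\|x-\bar y_j\|+\sigma j\delta\ \ge\ \|x-\bar y_n\|+\sigma n\delta+g\qquad(j\ne n).\tag{A.2}$$

**Bending the model.** Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=\sigma\alpha$. For a large integer $N$, put $R=N\delta/\alpha$ and define points of $\mathbb C^2=\mathbb R^4$ by
$$y_j=\big(r\omega^j,\ R\exp(ij\delta/R)\big)\quad(|j|\le N),\qquad y_*=(r,-R).$$
Let $\mathcal M=Q\times Q'$, where $Q'$ is the convex hull of their second coordinates. All these points are vertices of $\mathcal M$, and $D\le2R+2r$. Since $\sin x/x$ decreases on $(0,\alpha]$,
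$$\|y_j-y_l\|\ge\sigma|j-l|\delta,\qquad \|y_N-y_{-N}\|=2\sigma N\delta+O(1),\qquad\|y_*-y_j\|\ge R.\tag{A.3}$$
The affine isometric embeddings
$$I_j(\xi,s)=\big(\omega^j\xi,\ (R+is)\exp(ij\delta/R)\big)$$
satisfy $I_j\bar y_0=y_j$. For fixed $n$, we have $\|I_j\bar y_n-y_{j+n}\|\to0$ as $N\to\infty$, uniformly over $|j|,|j+n|\le N$.

**The initial distribution.** Fix $\ell\in\{0,1\}$, and let $v_*=(1,0)\in\mathbb C^2$. Draw $u^1$ from the following mixture.

- *Arc signals*, with probability $(1-1/N)(1-\epsilon)$. Choose $\iota$ uniformly in $\{-N,\dots,N\}$ and set $u^1=y_\iota+\xi$. Here $\xi$ is uniform among vectors in the normal cone at $y_\iota$ with length in $(\ell,\ell+1/N)$ and direction within $1/N$ of $(-\omega^\iota v,0)$.
- *Stragglers*, with probability $(1-1/N)\epsilon$. Set $u^1=y_*+\xi$, with $\xi$ uniform among vectors in the normal cone at $y_*$ that lie within $1/N$ of $v_*/\epsilon$.
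- *Filler*, with probability $1/N$. Draw $u^1$ from a purely atomic law with support $\mathcal M$.

Normal cones at vertices are convex with nonempty interior, so the first two components are well defined and absolutely continuous. Let $\nu$ be the law of $z=P_{\mathcal M}(u^1)$. It is purely atomic, and the data are admissible. Moreover, $\mathcal E_1\to1+(1-\epsilon)\ell$ as $N\to\infty$.

**Scaling.** Multiplying all data by $s>0$ has the same effect on runs, up to that factor, as replacing $\tau$ by $\tau s^{p-1}$. The conclusions of Theorems 3.3 and 3.5 are scale invariant. For $\tau=0$ or $p>1$, we may therefore let $\tau$ depend on $N$ and assume
$$\zeta D=\tau pD^p\le1/N.\tag{A.4}$$

For each $N$, take an arbitrary run. Say that the *state at time $k$* is $(x,w)$ if the following hold as $N\to\infty$:

1. $\|u^k-z\|\le C$ a.s., with $C$ independent of $N$;
2. $\|u^k-I_\iota x\|\to0$ in probability on the arc signals;
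3. $\|u^k-y_*-wv_*\|\to0$ in probability on the stragglers.

**Lemma A.4.** *Suppose the state at time $k$ is $(x,w)$, and $x$ is captured by $n\ge0$. Then*
$$\beta_k\to b:=\epsilon|w|+(1-\epsilon)\big(\|x-\bar y_n\|+\sigma n\delta\big).\tag{A.5}$$
*With probability tending to one, arc signals have partner $y_{\iota+n}$ and stragglers have partner $y_*$.*

*Proof.* We bound $\beta_k$ from above with a coupling (Step 1) and from below with a test function (Step 2).

**Step 1.** On the arc signals, set $y'=y_{\iota+n}$, with the index reduced modulo $2N+1$ into $\{-N,\dots,N\}$. Elsewhere set $y'=z$. Then $y'\sim\nu$.

A fraction $n/(2N+1)$ of the arc signals wrap around. By (A.3), they have $\|u^k-y'\|=2\sigma N\delta+O(1)$. For the other arc signals, this distance is bounded and tends in probability to $\|x-\bar y_n\|$. Hence
$$\beta_k\le\mathbb E\|u^k-y'\|=b+o(1).\tag{A.6}$$

**Step 2.** By (A.3), the values $f(y_j)=\sigma j\delta$ extend to a 1-Lipschitz function $f$. Put
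$$Z=\|u^k-y^k\|+f(y^k)-f(z)\ \ge\ -\|u^k-z\|\ \ge\ -C.$$
The laws of $y^k$ and $z$ differ by at most $\zeta$ in total variation. Thus Lemma A.2 and (A.4) give $\mathbb EZ\le\beta_k+1/N$.

With probability tending to one, $y^k$ is $y_*$ or some $y_j$. Also, $\mathbb E\|y^k-z\|$ is bounded. So (A.3) and Markov's inequality show that, with probability tending to one, stragglers have $y^k=y_*$ and arc signals have $y^k=y_{\iota+\Delta}$. They also show that $\Delta$ is bounded in probability.

It follows that $Z\to|w|$ in probability on the stragglers. On the arc signals, $Z-\|x-\bar y_\Delta\|-\sigma\Delta\delta\to0$ in probability. Using (A.2) and $Z\ge-C$, we obtain
$$\beta_k+1/N\ge\mathbb EZ\ge b+g\Pr[\text{arc signal with }y^k\ne y_{\iota+n}]-o(1).$$
Together with (A.6), this proves both claims. ∎

### A.3. Sharp Amplification

**Theorem 3.3.** *Let $\mu_2=0$, and suppose $\tau=0$ or $p>1$. Then $\mathcal E_k\le B_k\mathcal E_1$. For each $K\ge3$, there are admissible data in $\mathbb R^4$ with the stated noise bound on which every run satisfies (3.2) and (3.3).*

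*Proof.* By (2.1) and Lemma A.1,
$$\mathcal E_{k+1}\le\gamma_k\mathcal E_1+(1-\gamma_k)(1+\mu_1)\mathcal E_k,$$
which proves the upper bound. For the lower bound, we reduce the run to a deterministic recursion (Step 1) and choose its first two updates (Step 2). We estimate an idealized orbit (Step 3), make the true orbit follow it (Step 4), and conclude (Step 5).

Throughout, take
$$\ell=0,\qquad\epsilon=\min\{1/(10K),\ \gamma_1/2\},\qquad a=(1-\gamma_1)\mu_1 .$$

**Step 1.** We have $\beta_1=\mathcal E_1\to1$. By Lemma A.1 and (A.1), the state at time 2 is
$$x_2=[a,0],\qquad w_2=1/\epsilon-a .$$
Suppose the state at time $k$ is $(x_k,w_k)$, where $w_k\ne0$ and $x_k$ is captured by some $n_k\ge0$ with $x_k\ne\bar y_{n_k}$. Let $b_k$ be the limit in (A.5). Lemma A.3 allows us to apply (A.1) to the partners identified in Lemma A.4. The next state is therefore given, in the coordinates $[t,s]$, by
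$$x_{k+1}=(1-\gamma_k)\Big(x_k+\mu_1b_k\frac{\bar y_{n_k}-x_k}{\|\bar y_{n_k}-x_k\|}\Big),\qquad w_{k+1}=\frac{\gamma_k}{\epsilon}+(1-\gamma_k)\big(w_k-\mu_1b_k\operatorname{sgn}w_k\big).\tag{A.7}$$
All sites used below lie in this coordinate plane. The uniform bound on $\|u^k-z\|$ persists because the steps are bounded. Write $x_k=[t_k,s_k]$.

**Step 2.** For an angle $\psi\in(0,\pi/2)$ and small $\delta$, choose $r$ by $r|\omega-1|=a-\delta\cot\psi$. Then $\bar y_1-x_2$ has length $\delta/\sin\psi$ and direction $(-\cos\psi,\sin\psi)$. If $x_2$ is captured by 1, then
$$b_2=1-\epsilon a+(1-\epsilon)\delta\Big(\frac1{\sin\psi}+\sigma\Big),$$
$$t_3=(1-\gamma_2)(a-\mu_1b_2\cos\psi),\qquad s_3=(1-\gamma_2)\mu_1b_2\sin\psi .$$
Since $\epsilon a<\gamma_1$, there is $\psi_0\in(0,\pi/2)$ with $\cos\psi_0=(1-\gamma_1)/(1-\epsilon a)$. At $(\delta,\psi)=(0,\psi_0)$, we have $t_3=0$ and $\partial t_3/\partial\psi>0$. For any constant $\kappa_3$, the implicit function theorem thus gives a smooth $\psi(\delta)$ with $\psi(0)=\psi_0$ and
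$$t_3=\kappa_3\delta^{K-2}.$$

Choose $\sigma\in(1-2\epsilon,1)$ transcendental over the countable field $\mathbb F=\mathbb Q(\mu_1,\gamma_1,\dots,\gamma_K,\sin\psi_0)$. Then choose an odd $m$ with $(1-\sigma)m>3/\sin\psi_0$. The radius $r$ has a positive limit as $\delta\to0$, so for small $\delta$,
$$G=(1-\sigma)m\delta>3\delta/\sin\psi_0.\tag{A.8}$$
In particular, $x_2$ is indeed captured by 1.

**Step 3.** We define the orbit that would result if each later landing were exactly $\delta$ behind a site. Start from $(\hat s_3,\hat w_3)=(s_3,w_3)$ and set
$$\hat b_k=\epsilon|\hat w_k|+(1-\epsilon)\big(\delta+\sigma(\hat s_k+\delta)\big),\qquad \hat s_{k+1}=(1-\gamma_k)(\hat s_k+\mu_1\hat b_k).$$
Update $\hat w_k$ as in (A.7), using $\hat b_k$. A superscript 0 denotes the value at $\delta=0$, which does not depend on $\kappa_3$. Put $b_1^0=1$ and $b_2^0=1-\epsilon a$.

Let $S_1=0$ and $S_{k+1}=(1-\gamma_k)(S_k+\mu_1b_k^0)$. Then $|w_k^0-1/\epsilon|\le S_k$ and $S_3<4$. Comparing the recursions gives $S_k\le s_k^0+4$ for $k\ge3$. With $q=1-4\epsilon$, it follows that
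$$b_k^0\ge1-\epsilon(s_k^0+4)+(1-\epsilon)\sigma s_k^0\ge q(1+s_k^0),$$
and hence
$$1+s_{k+1}^0\ge q\big[\gamma_k+(1-\gamma_k)(1+\mu_1)(1+s_k^0)\big].$$
Since $B_3\le(1+\mu_1)^2$, induction yields $1+s_k^0\ge q^{k-3}B_k/(1+\mu_1)^2$. Also $q^K\ge1-4\epsilon K\ge3/5$. Therefore
$$b_k^0\ge\frac{3B_k}{5(1+\mu_1)^2}\qquad(1\le k\le K),\tag{A.9}$$
the cases $k=1,2$ being immediate.

The numbers $s_3^0$ and $w_3^0$ are positive elements of $\mathbb F$. By induction, $s_k^0$ and $w_k^0$ are polynomials in $\sigma$ over $\mathbb F$ of degree exactly $k-3$. Indeed, the term $(1-\epsilon)\sigma s_k^0$ gives $b_k^0$ degree exactly $k-2$. Since $\sigma$ is transcendental over $\mathbb F$, no $w_k^0$ vanishes, and $s_3^0,\dots,s_K^0$ are linearly independent over $\mathbb Q$.

**Step 4.** Define $\kappa_{k+1}=-(1-\gamma_k)\mu_1b_k^0\kappa_k$, and fix $\kappa_3$ so that $\kappa_K=1$. As no $w_k^0$ vanishes, each $\hat s_k$ is smooth in $\delta$ near 0. So there are constants $c_k$ with
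$$\frac{\hat s_k+\delta}{m\delta}=\frac{s_k^0}{m\delta}+c_k+o(1).$$
By Kronecker's theorem, there is a sequence $\delta\downarrow0$ along which all these numbers, for $3\le k\le K$, are within $o(1)$ of integers. Along it, there are positive multiples $n_k$ of $m$ such that
$$n_k\delta=\hat s_k+\delta+o(\delta).$$

We claim that the true orbit (A.7) satisfies, for $3\le k\le K$,
$$s_k=\hat s_k+o(\delta),\qquad w_k=\hat w_k+o(\delta),\qquad t_k=(\kappa_k+o(1))\,\delta^{K+1-k}.\tag{A.10}$$
This holds for $k=3$. Suppose it holds for $k$. Then $\bar y_{n_k}-x_k$ has coordinates $(-t_k,\ \delta+o(\delta))$. Its length is positive and at most $(\sqrt2+o(1))\delta$. By (A.8), $x_k$ is captured by $n_k$, so (A.7) applies.

If $k<K$, then $t_k=O(\delta^2)$. Hence $b_k=\hat b_k+o(\delta)$, and the unit direction in (A.7) is
$$\big(-(1+o(1))\,t_k/\delta,\ \ 1-O(\delta^2)\big).$$
Substitution gives (A.10) for $k+1$.

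For $k=K$, we have $t_K=\delta+o(\delta)$, so the direction tends to $(-1,1)/\sqrt2$. Altogether,
$$b_k\to b_k^0\quad(k\le K),\qquad t_{K+1}\to-(1-\gamma_K)\mu_1b_K^0/\sqrt2.\tag{A.11}$$

**Step 5.** Fix a sufficiently small $\delta$ from this sequence, and let $N\to\infty$. We have $W_1(\mathbb P^k,\nu)\ge\beta_k\to b_k$ and $\mathcal E_1\to1$. Since $3/5>1/2$, (A.9) and (A.11) give (3.2) for large $N$.

For $t<0$, the point $I_j[t,s]$ is at distance at least $|t|$ from $\mathcal M$, because $-v$ is normal to $Q$ at $r$. Thus
$$\liminf_{N\to\infty}\mathbb E\,d_{\mathcal M}(u^{K+1})\ge(1-\epsilon)|t_{K+1}|.$$
Since $3(1-\epsilon)/(5\sqrt2)>1/3$, this gives (3.3). Finally, $\|u^1-z\|\le1/\epsilon+1/N\le(2/\epsilon)\mathcal E_1$ for large $N$.

The sequence of runs was arbitrary. Hence these inequalities hold for all runs once $N$ is large enough. ∎

### A.4. Pointwise Steps

**Theorem 3.5.** *Let $\tau>0$, $p>1$, $\mu_2>0$ and $\bar\mu:=(1-\gamma_1)\mu_2\ne1$. If $\mu_1>0$ or $\bar\mu>1$, then for each $\eta>0$ there are admissible data in $\mathbb R^4$ on which every run satisfies (3.4).*

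*Proof.* We shift the signals by one site (Step 1) and show that this makes the critic large (Step 2).

**Step 1.** Take $\epsilon=1/2$, $\sigma=3/4$ and $m=9$. If $\mu_1>0$, take $\ell=0$ and $a=(1-\gamma_1)\mu_1$. Otherwise take $\ell=1$ and $a=\bar\mu-1$. Choose $r|\omega-1|=a$.

Outside the filler, Lemma A.1 and (A.1) give
$$u^2=z+(1-\bar\mu)\xi-(1-\gamma_1)\mu_1\beta_1\,\xi/\|\xi\|,\qquad \xi=u^1-z .$$
This map of $\xi$ has nonzero Jacobian determinant almost everywhere, since $\bar\mu\ne1$. So $u^2$ has a density on the arc signals. By Lemma A.2 and (A.1), $\|\nabla J_2(u^2)\|=1$ almost surely on them.

The state at time 2 has $x_2=[a,0]$, which is at distance $\delta$ from $\bar y_1$. Fix $\delta$ so small that $G=9\delta/4$. Then $x_2$ is captured by 1.

**Step 2.** Let $y'$ be the coupling in (A.6). The variable
$$\|u^2-y'\|-J_2(u^2)+J_2(y')$$
is nonnegative, and its mean tends to zero by Lemma A.4. Arc signals with $\iota=N$ have probability of order $1/N$, and for them $y'=y_{-N}$. The variable is therefore $o(N)$ at some such signal. By (A.3) and $J_2\ge0$,
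$$J_2(y_N)\ge(3/2-o(1))N\delta .$$

For $j\ge0$, we have $\|y_j-y_N\|\le N\delta+2r$. Hence $J_2(u^2)\ge(1/2-o(1))N\delta$ on all arc signals with $\iota\ge0$. Their probability tends to $1/4$, so (2.1) gives
$$\mathcal E_3\ge(1-\gamma_2)\mu_2\,(1/8-o(1))N\delta .$$
Now $R\le D\le2N\delta/\alpha+2r$, and $\alpha>1$ because $\sin1>3/4$. The noise stays bounded while $D\to\infty$. This proves (3.4) for large $N$. ∎

**Corollary 3.6.** *For $\tau>0$ and $p>1$, the rule $\mu$ is stable exactly when $\mu_1=0$ and $\mu_2\le1$, and then (1.1) holds.*

*Proof.* Let $\mu_1=0$ and $\mu_2\le1$. If $u^k$ lies on the segment $[z,u^1]$, then $P_{\mathcal M}(u^k)=z$. By Lemma A.1 and (A.1), $g_k(u^k)$ is either $u^k$ or $z+(1-\mu_2)(u^k-z)$. By induction, all iterates lie on this segment. This gives (1.1) and $\mathcal E_k\le\mathcal E_1$.

If $\mu_2=0$, Theorem 3.3 applies, and $B_k\to\infty$ by (3.1). In every remaining case, some choice of $\gamma_1$ satisfies the hypotheses of Theorem 3.5. ∎

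### A.5. Permanent Failure

**Theorem 3.7.** *Let $\tau=0$ and $\mu_2=0$. There are admissible data with $\mathcal M=[-1,1]$ for which the run with the standard critics and $\gamma_k=c/k$ satisfies (3.5) for all small $c>0$.*

*Proof.* We prove a uniform decay estimate (Step 1) and deduce that late crossings of the origin are rare (Step 2). We then keep some signals on the wrong side until that estimate applies (Step 3).

Choose $\Lambda\in(1,2)$ with $|1-\mu_1|\Lambda<1$, and put $H=\Lambda/\mu_1$ and $A=H+2$. For $\epsilon,\eta\in(0,1)$, let $\mathbb P^1$ be the following symmetric mixture:

- with probability $\eta$, $u^1$ has density $\frac52x^4$ on $[-1,1]$;
- with probability $(1-\eta)\epsilon$, $|u^1|$ is uniform on $(1,1+\eta)$;
- with probability $(1-\eta)(1-\epsilon)$, $|u^1|$ is uniform on $(1+H,1+H+\eta)$.

Let $\nu$ be its projection onto $[-1,1]$. These data are admissible. Constants $C$ below are independent of $\epsilon,\eta,c\in(0,1)$.

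**Step 1.** Since $J_k'\in\{0,\pm1\}$ almost everywhere, induction shows that $u^k-u^1$ takes finitely many values almost surely. So $\mathbb P^k$ has a density. It is also symmetric, by induction.

Let $y^k$ be the image of $u^k$ under the monotone map to $\nu$. Put $V_k=\mathbb E|u^k-y^k|^2$ and $\lambda_k=\mu_1\beta_k$. Duality and (A.1) give $\beta_k=\mathbb E|u^k-y^k|$ and $J_k'(u^k)(u^k-y^k)=|u^k-y^k|$. Consequently,
$$\mathbb E|g_k(u^k)-y^k|^2\le V_k-\mu_1(2-\mu_1)\beta_k^2.\tag{A.12}$$

Optimality of the monotone map gives $V_{k+1}\le\mathbb E|u^{k+1}-y^k|^2$. By convexity, $V_{k+1}\le4A^2\gamma_k+(1-\gamma_k)V_k$. Thus $V_k\le4A^2$ and $\lambda_k\le4A$. The point $g_k(u^k)$ lies between $u^k$ and $y^k$, or within $\lambda_k$ of $y^k$. Inductively, $u^k$ and $g_k(u^k)$ lie in $[-5A,5A]$. Therefore
$$V_k\le6A\beta_k,\qquad|u^{k+1}-g_k(u^k)|\le6A\gamma_k,\qquad\mathbb E|g_k(u^k)-y^k|\le3\beta_k.\tag{A.13}$$

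Expanding the square and applying Young's inequality, we get
$$V_{k+1}\le V_k-\tfrac12\mu_1(2-\mu_1)\beta_k^2+C/k^2.\tag{A.14}$$
By (A.13), this implies $V_{k+1}\le V_k/(1+a'V_k)+C/k^2$ for a constant $a'>0$. Take $C'\ge\max\{4A^2,2/a',6C\}$. If $V_k\le C'/k$, then
$$V_{k+1}\le C'/(k+2)+C/k^2\le C'/(k+1).$$
So $V_k\le C'/k$ for all $k$, which proves the first claim in (3.5).

Put $d_k=2\beta_k+6A\gamma_k$, an upper bound for $|u^{k+1}-u^k|$. Summing (A.14) gives
$$\sum_{k\ge K}d_k^2\le C/K.\tag{A.15}$$

**Step 2.** Put $K_j=16^jK$ and $\rho_j=K_j^{-1/4}$ for $j\ge0$. Let $h_j(x)$ be $x/\rho_j$ clipped to $[-1,1]$. For large $K$, we have $3\rho_j<1$, and (A.15) gives $d_k\le C\rho_j^2\le\rho_j$ for $k\ge K_j$. By Markov's inequality,
$$\Pr[|u^k|\le2\rho_j]\le\nu([-3\rho_j,3\rho_j])+\beta_k/\rho_j\le(3\rho_j)^5+d_k/\rho_j .$$
For $k\ge K_j$, an update changes $h_j(u^k)$ only on this event, and then by at most $d_k/\rho_j\le1$. Hence
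$$\sum_{K_j\le k<K_{j+1}}\mathbb E|h_j(u^{k+1})-h_j(u^k)|\le16K_j(3\rho_j)^5+\frac{C}{K_j\rho_j^2}\le C\rho_j .$$
Replacing $h_j$ by $h_{j+1}$ at time $K_{j+1}$ changes the value by at most $C\rho_j$ in mean, by the same probability bound.

The resulting sequence therefore has expected total variation at most $CK^{-1/4}$. It must vary by at least 1 to pass from $-1$ to a nonnegative value. Thus
$$\Pr\big[u^K\le-K^{-1/4}\text{ and }u^k\ge0\text{ for some }k>K\big]\le CK^{-1/4}.\tag{A.16}$$

**Step 3.** Fix $b<1$ larger than both $2-\Lambda$ and $|1-\mu_1|\Lambda$. Let $U$ be the event $1<u^1<1+\eta$, on which $z=1$. As $\epsilon,\eta,c\to0$, we have $\lambda_1\to\Lambda$. Hence $u^2\to1-\Lambda$ uniformly on $U$, and
$$\mu_1\sqrt{V_2}\le\mu_1\big(\mathbb E|u^2-z|^2\big)^{1/2}\to|1-\mu_1|\Lambda .$$
We may therefore fix $\epsilon>0$ so that, for all $\eta,c\le\epsilon$, we have $\mu_1\sqrt{V_2}\le b$ and $|u^2+1|\le b$ on $U$.

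Next fix $K$ so large that (A.16) applies, its right side is below $\epsilon/8$, and $K^{-1/4}<(1-b)/2$. Set
$$\eta=\frac{\epsilon}{8K},\qquad c_0=\min\Big\{\epsilon,\ \frac{1-b}{36AK}\Big\}.$$

By (A.12) and (A.13), $\sqrt{V_{k+1}}\le\sqrt{V_k}+6Ac$. So $\lambda_k\le b+12AKc$ for $2\le k\le K$.

Outside an event of probability at most $K\eta$, we have $|y^k|=1$ for all $k\le K$. There, symmetry and monotonicity give $y^k=-1$ whenever $u^k<0$. In that case
$$|u^{k+1}+1|\le\max\{|u^k+1|,\ \lambda_k\}+6Ac .$$
By induction, on $U$ and outside the exceptional event,
$$|u^k+1|\le b+18AKc\le\frac{1+b}2\qquad(2\le k\le K).$$
These signals are negative at times $2,\dots,K$, and they satisfy $u^K\le-K^{-1/4}$. By (A.16), the probability in (3.5) is at least
$$\frac{(1-\eta)\epsilon}2-K\eta-\frac\epsilon8>0.\qquad∎$$
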